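\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[mathscr]{euscript}
\newcommand{\T}[1]{\mathscr{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xh}{\widehat{\T{X}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{The Computational Price of Unknown Propensities\\in Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the entries of a tensor are missing not at random, the usual remedy is to estimate their observation probabilities, or propensities, and then proceed as if these were known. We ask whether anything is lost by not knowing them. We consider $I\times I\times I^k$ tensors with bounded pairwise latent structure, a class that contains bounded tensors of low multilinear rank, and assume that every propensity is at least $d/I$. For each $k\ge3$, we show that known propensities allow consistent completion in polynomial time as soon as $d\to\infty$, which is statistically optimal. With unknown propensities, the same condition suffices for exhaustive search. However, if $d$ is polynomially smaller than $I^{1/(2k+2)}$, no estimator of low degree in the observed values improves asymptotically on the zero tensor, even with unlimited computation on the mask. The hard mechanism only adds a vanishing fraction of correct entries to a uniform sample. A semidefinite program succeeds for all propensities once $d\gg I^{1/(k+1)}$. Without the lower bound on the propensities, this last exponent matches a low-degree lower bound exactly for $2\le k\le5$.
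\end{abstract}

\section{Introduction}
Most guarantees for tensor completion assume that entries are missing completely at random (MCAR). Yang, Ding, Wu and Udell \cite{YDWU} study the missing not at random (MNAR) setting, where the propensities are unequal, unknown, and possibly related to the data. Their method, \textsc{TenIPS}, extends the matrix approach of \cite{MC}: it estimates the propensities from the mask, reweights the observations, and applies a spectral step. In their experiments the estimated propensities do about as well as the true ones.

Other results suggest that the propensities need not be modeled at all. For low rank matrices, a lower bound on them is enough, through reweighting \cite{CG,KLLST,WWMC}, and max-norm methods predict well under any sampling distribution \cite{SS,HKKMS}. For low rank tensors, the sum-of-squares method \cite{BM} rests on XOR refutation, which works on arbitrary patterns at essentially the same density as on random ones \cite{AGK}. Thus one might expect that unknown propensities cost little as long as none of them is too small.

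In this paper, we show that this expectation fails once pairs of indices carry latent variables. Such variables appear in pairwise interaction models \cite{CLKX}, in Bhattacharya--Mesner products \cite{MB}, and in the representation of a general exchangeable array \cite{Aldous}. They are often omitted for tractability \cite{Bala}. Table~\ref{tab:results} summarizes our results. The main one, Theorem~\ref{thm:lower}, gives a mechanism under which completion is easy if the propensities are revealed, is statistically possible if they are not, and defeats all low-degree estimators in the latter case. To our knowledge, no such separation was known for matrix or tensor completion.

\begin{table}[h]
\centering
\caption{Completion of $I\times I\times I^k$ tensors, $k\ge3$, with all propensities at least $d/I$.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
propensities & estimator & outcome & reference\\
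\midrule
known, or of bounded ratio & polynomial time & consistent if $d\to\infty$ & Theorem~\ref{thm:known}\\
unknown & exhaustive search & consistent if $d\to\infty$ & Theorem~\ref{thm:unknown}\\
unknown & polynomial time & consistent if $d\gg I^{1/(k+1)}$ & Theorem~\ref{thm:unknown}\\
unknown & low degree & fails if $d\le I^{1/(2k+2)-\epsilon}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The closest separations concern other problems. Helpful changes to the data shift the threshold for community detection by a constant factor \cite{MPW}. Unknown, unequal noise rates make halfspaces hard to learn by statistical queries \cite{DK}, and missingness creates computational limits in high-dimensional parameter estimation \cite{VPHK}. Our construction is a form of quiet planting \cite{KZ}. Its new ingredient is an exact cancellation of the signal in all short cycles, achieved only by raising propensities. Our algorithms use the box norm \cite{Gowers}, boosting \cite{TTV}, diagonal deletion \cite{MS}, Grothendieck's inequality for sparse data \cite{GV}, and the degree regularization and walk counting of \cite{HKM}.

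Sections~\ref{sec:notations} and~\ref{sec:setting} fix the notation and the model. Section~\ref{sec:method} describes the algorithms. Section~\ref{sec:error} states the error bounds and proves the main lower bound. The remaining proofs are in the appendices.

\section{Notations}
\label{sec:notations}
\paragraph{Basics}
We write $[I]=\{1,\dots,I\}$ and use $\odot$ for the entrywise product. The constants $C,c>0$ may change from line to line. They are absolute in the upper bounds and may depend on $k$ in the lower bounds. Limits are taken as $I\to\infty$.

\paragraph{Matrices and tensors}
Tensors are written in script and indexed by $\omega=(i,j,t)\in[I]\times[I]\times[J]$, where $J\ge I$. Their inner products and norms are averages: $\ip{\T X,\T Y}=\avg_\omega\T X_\omega\T Y_\omega$, $\norm{\T X}_2^2=\ip{\T X,\T X}$ and $\norm{\T X}_1=\avg_\omega|\T X_\omega|$. For matrices, $A\bullet F=\sum_{ij}A_{ij}F_{ij}$ and $|A|=\sum_{ij}|A_{ij}|$.

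\paragraph{Cylinder norm}
A \emph{cylinder product} is a tensor $(a_{ij}b_{it}c_{jt})$ with all factors in $[-1,1]$. It is a \emph{sign product} if the factors are $\pm1$. Let $\mathcal C$ be the convex hull of the sign products. By independent rounding of the factors, $\mathcal C$ contains every cylinder product. The \emph{cylinder norm} is $\nu(\T X)=\min\{\tau\ge0:\T X\in\tau\mathcal C\}$.

\paragraph{Slices and even covers}
A \emph{fiber} is a set of positions in which two indices are fixed. For a set $Z$ of positions, we view the slice $Z_t=\{(i,j):(i,j,t)\in Z\}$ as a bipartite graph on $V=[I]\sqcup[I]$, and $|Z_t|$ counts its edges. We call $Z$ an \emph{even cover} if it meets every fiber in an even number of points. Each slice of an even cover, in any of the three directions, is an edge-disjoint union of cycles. It is therefore empty or has at least four points.

\paragraph{Standard inequalities}
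Grothendieck's inequality states that, for any real matrix $A$ and vectors $x_i,y_j$ of norm at most one,
\[
\textstyle\sum_{ij}A_{ij}\,x_i^\top y_j\le2\max\{u^\top Av: u,v\text{ sign vectors}\}.
\]
We write $\mathcal G$ for the convex set of $I\times I$ matrices $(x_i^\top y_j)$ of this form. We also use three facts about sums of independent terms \cite{LT}. The expected supremum of centered sums is at most twice that of the randomly signed sums (symmetrization). Applying a $1$-Lipschitz function to each term does not increase the latter (contraction). The expected maximum of $n$ randomly signed sums, with coefficient vectors of Euclidean norm at most $s$, is at most $s\sqrt{2\log n}$.

\section{Problem setting}
\label{sec:setting}
The data tensor $\T B$ satisfies $\norm{\T B}_\infty\le1$ and $\nu(\T B)\le\tau$, where $\tau\ge1$. As in \cite{YDWU}, each position $\omega$ belongs to the mask $\Omega$ independently with probability $\T P_\omega$, and we observe $\T B$ on $\Omega$ without noise. The propensity tensor $\T P$ may depend on $\T B$ in any way. Unless stated otherwise, it has a known \emph{floor}:
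\[
\T P_\omega\ge p=d/I\quad\text{for all }\omega,\qquad d\ge1.
\]
An estimator $\Xh$ is consistent if $\E\norm{\Xh-\T B}_2^2\to0$. This requires $d\to\infty$. Otherwise uniform sampling leaves a constant fraction of the fibers of length $I$ empty, and a random sign product cannot be predicted on them.

The model includes low multilinear rank. Suppose one unfolding of $\T B$ has rank $r$, and choose $r$ of its columns with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$, so $\nu(\T B)\le r$. The model also includes tensors such as $\frac13(a_{ij}+b_{it}+c_{jt})$ and $a_{ij}b_{it}c_{jt}$, which need not have any low rank unfolding.

We measure computational difficulty by polynomial degree \cite{SW}. An estimator has \emph{degree $D$} if, for each realization of $\Omega$, every entry of $\Xh$ is a polynomial of degree at most $D$ in the observed values. The coefficients may depend on $\Omega$ arbitrarily. This allows any propensity estimator computed from the mask, followed by reweighting and a polynomial spectral filter. A lower bound for $D=I^c$ is standard evidence of computational hardness, but it is not a proof against all polynomial-time algorithms.

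\section{Methodology}
\label{sec:method}
\begin{algorithm}[t]
\caption{\textsc{CycleFit}: fit one component from 4-cycles}
\label{alg:fit}
\begin{algorithmic}[1]
\Require two reweighted residual tensors $\T Z,\T Z'$
\State Draw $i_0,j_0\in[I]$ independently and uniformly. Set $\hat a_{i_0,:}=0$.
\For{$i\ne i_0$}
\State $N^i_{jj'}\gets\mathbf 1(j\ne j')\avg_t\T Z_{ijt}\T Z_{i_0jt}\T Z_{ij't}\T Z_{i_0j't}$
\State $\widehat M^i\gets$ Frobenius projection of $N^i$ onto $\mathcal G$; \quad $\hat a_{ij}\gets\widehat M^i_{jj_0}$ for all $j$
\EndFor
\For{$t\in[J]$}
\State $F^t\gets$ a maximizer of $(\hat a\odot\T Z'_{:,:,t})\bullet F$ over $F\in\mathcal G$
\EndFor
\State \Return $\T F=(\hat a_{ij}F^t_{ij})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{CycleBoost}: completion with comparable propensities}
\label{alg:boost}
\begin{algorithmic}[1]
\Require observations on $\Omega$, upper bound $\bar p$ on the propensities, integer $h\ge1$
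\State Set $L=4h^3$, $\lambda=h^{-7/8}$ and $\T X_1=0$.
\State Assign each observed entry independently and uniformly to one of the batches $\Omega^1,\dots,\Omega^L$.
\For{$s=1,\dots,h^2$}
\State $\T Z^l\gets\frac{L}{4\bar p}\,\mathbf 1_{\Omega^l}\odot(\T B-\T X_s)$ for $l=2s-1,2s$
\State $\T F_s\gets\textsc{CycleFit}(\T Z^{2s-1},\T Z^{2s})$
\State $\T X_{s+1}\gets\T X_s+(\T F_s-\lambda\T X_s)/h$, clipped entrywise to $[-1,1]$
\EndFor
\State \Return $\Xh=\avg_{s\le h^2}\T X_s$
\end{algorithmic}
\end{algorithm}

If $\T P$ is known, we first keep each observed entry with probability $p/\T P_\omega$. This rejection form of inverse propensity weighting produces an MCAR sample, on which we run \textsc{CycleBoost} (Algorithm~\ref{alg:boost}) with $\bar p=p$.

Its subroutine \textsc{CycleFit} (Algorithm~\ref{alg:fit}) is easiest to understand for a sign product. Multiplying the entries around a 4-cycle in one slice cancels $b$ and $c$, and leaves information about the shared factor $a$. Each slice has only about $d^4$ such cycles, but they can be pooled across slices. Once $a$ is available, each slice is a matrix completion problem.

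For unknown $\T P$ we use a convex relaxation. Treat $a_{ij},b_{it},c_{jt}$ as commuting variables whose squares equal one. Let $\mathcal M_\ell$ be the span of the monomials with degree at most $\ell$ in $a$ and total degree at most two in $b,c$. Define
\[
\mathcal K_\ell=\big\{(\pE[a_{ij}b_{it}c_{jt}])_{ijt}:\ \pE\text{ linear},\ \pE[1]=1,\ \pE[f^2]\ge0\text{ for all }f\in\mathcal M_\ell\big\}.
\]
The estimator \textsc{PathSDP} returns any $\Xh\in\tau\mathcal K_\ell$ that agrees with $\T B$ on $\Omega$. This is a semidefinite program of size polynomial in $I^\ell$ and $J$. As usual, we ignore numerical error in solving such programs.

The set $\mathcal K_\ell$ is convex, contains $\mathcal C$, and has entries in $[-1,1]$. It is symmetric, by the substitution $b\mapsto-b$. It is also closed under $\odot$, by the Schur product theorem applied to the moment matrices.

\section{Error analysis}
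\label{sec:error}
We first state the upper bounds, whose proofs are in Appendices~\ref{app:known} and~\ref{app:unknown}. We then construct the mechanism that separates them.

\subsection{Error with known propensities}
\begin{theorem}
\label{thm:known}
Suppose $p\le\T P_\omega\le\bar p\le1$ for all $\omega$, and
\[
\zeta:=\frac1d+\frac IJ+\frac{I^3}{Jd^4}\le1.
\]
Then \textsc{CycleBoost} with $h=\lfloor\zeta^{-1/16}\rfloor$ runs in polynomial time and satisfies
\[
\E\norm{\Xh-\T B}_2^2\le C\,(\bar p/p)\,\tau^2\zeta^{1/128}.
\]
For any known $\T P\ge p$, the bound holds without the factor $\bar p/p$ after the rejection step.
\end{theorem}

When $J\ge I^3$ we have $\zeta\le3/d$, so the algorithm is consistent under the necessary condition $d\to\infty$. We have not optimized the exponent $1/128$.

\subsection{Error with unknown propensities}
\begin{theorem}
\label{thm:unknown}
Let $\T P$ be arbitrary, let $0\le\T Q\le\T P$ entrywise, and write $\sum_\omega\T Q_\omega=dIJ$. For $\ell\ge2$, put $d_\ell=\max\{I^{1/\ell},IJ^{-1/\ell}\}$. Then \textsc{PathSDP} satisfies
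\[
\frac1{dIJ}\,\E\sum_\omega\T Q_\omega(\Xh_\omega-\T B_\omega)^2\le208\,\tau^2\Big(\frac{8\ell\,d_\ell}{d}\Big)^{3/8}.
\]
If $\mathcal K_\ell$ is replaced by $\mathcal C$, the bound becomes $17\tau^2/\sqrt d$.
\end{theorem}

With a floor, take $\T Q\equiv p$, so that the left side is $\E\norm{\Xh-\T B}_2^2$. Exhaustive search over $\mathcal C$ is then consistent whenever $d\to\infty$. For $J=I^k$ and $\ell=k+1$, \textsc{PathSDP} runs in polynomial time and is consistent when $d\gg I^{1/(k+1)}$.

\subsection{Lower bound with unknown propensities}
\begin{theorem}
\label{thm:lower}
Fix an integer $k\ge2$ and $\epsilon>0$, and put $r=2(k+2)^3$. Suppose $J\le I^k$ and $1\le d\le I^{1/(2k+2)-\epsilon}$. There is a distribution of pairs $(\T B,\T P)$ such that:
\begin{enumerate}
\item $\T B$ has entries $\pm1$ and $\nu(\T B)\le r$;
\item every propensity is $p$ or $1$, and $\E|\Omega|=(1+o(1))\,pI^2J$;
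\item every estimator of degree $D\le I^{\epsilon/5}$ has $\E\norm{\Xh-\T B}_2^2\ge1-o(1)$.
\end{enumerate}
\end{theorem}

The zero tensor has error $1$. To compare with Theorem~\ref{thm:known}, take $d=\log I$. With known propensities, $I^3$ slices suffice for every fixed $\tau$. With unknown propensities, no fixed power of $I$ suffices for every fixed $\tau$, among low-degree estimators. Part 3 also holds if the observed signs are flipped independently, since this only rescales the moments that vanish in the proof.

The idea is to hide a low rank sign matrix $\phi$ in each slice. Around a typical short cycle, the product of the entries of $\phi$ is biased toward $+1$, so the cycle carries information about $a$. We reveal a few extra cycles that remove this bias. The correction must be exact, and it must handle overlapping cycles, because rare configurations do occur among $I^k$ slices.

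Call a cycle \emph{short} if it has at most $2k$ edges. A \emph{cluster} is a connected bipartite graph on a subset of $V$ that is a nonempty union of short cycles. It is \emph{small} if it has at most $r$ vertices. A graph is \emph{good} if all the clusters it contains are small. A \emph{labeling} $z$ gives each left vertex $i$ an index $u_i\in[r]$ and each right vertex $j$ a vector $v_j\in\{\pm1\}^r$. It induces the edge signs $\phi_{ij}=v_j(u_i)$.

\begin{lemma}
\label{lem:cancel}
There are functions $0\le w_T(z)\le C$, one for each small cluster $T$, with the following property. Draw a labeling $z$ and a family $\mathcal F$ of vertex-disjoint small clusters, possibly empty, with
\begin{equation}
\label{eq:prior}
\PP(z,\mathcal F)\propto\prod_{T\in\mathcal F}w_T(z)\,p^{|T|}.
\end{equation}
Let $G$ contain all edges of $\mathcal F$, and every other edge independently with probability $p$. Conditionally on any good $G$, the signs $\phi_{ij}$ of the edges on short cycles of $G$ are independent and uniform.
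\end{lemma}

\begin{proof}
Every pattern of edge signs on a small cluster $T$ is induced by some labeling: give its left vertices distinct indices and choose the vectors accordingly. Let $\rho_T(z)>0$ be the reciprocal of the number of labelings of the vertices of $T$ that induce the same signs on $T$ as $z$. Under the law proportional to $\rho_T$, the sign pattern on $T$ is uniform.

For a graph $G$, put
\[
W_G(z)=\sum_{\mathcal F\text{ in }G}\ \prod_{T\in\mathcal F}w_T(z),
\]
where the sum is over families of vertex-disjoint small clusters contained in $G$. Define $w_T$ by induction on $|T|$. We have $W_T=w_T+W_T'$, where $W_T'\ge1$ involves only proper subgraphs of $T$. Set
\[
c_T=\max_z\frac{W_T'(z)}{\rho_T(z)},\qquad w_T=c_T\rho_T-W_T'.
\]
Then $w_T\ge0$ and $W_T=c_T\rho_T$. The function $w_T$ depends only on the shape of $T$ and the labels of its vertices. The number of shapes is bounded in terms of $k$, so $w_T\le C$.

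Let $H$ be the union of $\mathcal F$. Then $\PP(G\mid z,\mathcal F)=\mathbf 1(H\subseteq G)\,p^{|G|-|H|}(1-p)^{I^2-|G|}$. Multiplying by \eqref{eq:prior} and summing over $\mathcal F$ gives
\[
\PP(z,G)\propto W_G(z)\,p^{|G|}(1-p)^{I^2-|G|}.
\]
The maximal clusters of $G$ are vertex-disjoint, and every cluster in $G$ lies in one of them. If $G$ is good, it follows that $W_G=\prod_TW_T=\prod_Tc_T\rho_T$, with the product over maximal clusters. Hence, given $G$, their labelings are independent and their sign patterns are uniform.
\end{proof}

Next we show that the extra edges leave the graph sparse.

\begin{lemma}
\label{lem:sparse}
For $d$ as in Theorem~\ref{thm:lower}, the graph of Lemma~\ref{lem:cancel} satisfies
\[
\PP(F\subseteq G)\le(C|F|p)^{|F|}
\]
for every nonempty edge set $F$. Moreover $\E|G|=(1+o(1))pI^2$, and $G$ is good with probability at least $1-CI^{-k-1}$.
\end{lemma}

\begin{proof}
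Let $F_0$ be a nonempty subgraph of a cluster $T$, possibly a single vertex, that misses $s$ vertices of $T$. We can reach all of them by repeatedly adding a short cycle that contains both an old vertex and a new one. A cycle with $n\le2k-1$ new vertices adds at least $n+1$ edges. Thus $|T|-|F_0|\ge2ks/(2k-1)$, and
\begin{equation}
\label{eq:growth}
I^sp^{|T|-|F_0|}\le\xi^s,\qquad\xi:=(d^{2k}/I)^{1/(2k-1)}\le I^{-1/((k+1)(2k-1))}.
\end{equation}
Summing over the boundedly many shapes gives $\sum_{T\supseteq F_0}p^{|T|}\le Cp^{|F_0|}$, where $T$ ranges over small clusters.

Deleting specified members from a family is an injective map. So \eqref{eq:prior} implies $\PP(T_1,\dots,T_n\in\mathcal F)\le\prod_lCp^{|T_l|}$ for distinct $T_1,\dots,T_n$. If $F\subseteq G$, then $F$ splits into a part sampled independently and parts lying in distinct members of $\mathcal F$. There are at most $(|F|+1)^{|F|}$ splittings. Each has probability at most $(Cp)^{|F|}$ by the last two bounds. This proves the first claim.

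Now apply \eqref{eq:growth} with $F_0$ a single vertex. The expected number of edges in $\mathcal F$ is at most $C\sum_Tp^{|T|}\le CI\xi=o(pI^2)$. If $G$ is not good, adding short cycles one at a time yields a cluster with more than $r$ and at most $r+2k$ vertices. By the first claim, the expected number of these is at most $CI\xi^r\le CI^{-k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw an independent pair $(z^t,\mathcal F^t)$ from \eqref{eq:prior} for each slice. Let $\T P_{ijt}=1$ on the edges of $\mathcal F^t$, and $\T P_{ijt}=p$ elsewhere. With independent uniform signs $a,b,c$, set
\[
\T B_{ijt}=a_{ij}b_{it}c_{jt}\,\phi^t_{ij}=\sum_{l=1}^ra_{ij}\cdot b_{it}\mathbf 1(u^t_i=l)\cdot c_{jt}v^t_j(l).
\]
This gives Part 1. The slices $\Omega_t$ are independent copies of $G$, so Lemma~\ref{lem:sparse} gives Part 2.

Fix a target position $o$ in slice $t_0$. Call an even cover $Z\ni o$ a \emph{witness} if $|Z|\le D+1$, $Z\setminus\{o\}\subseteq\Omega$, and every nonempty $Z_t$ with $t\ne t_0$ has at least $2k+2$ edges.

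A witness with $f$ points uses at most $f/4$ indices in each of the first two modes, and at most $f/(2k+2)$ slices besides $t_0$. There are at most $f^{3f}$ patterns of equalities among its coordinates, and the coordinates of $o$ are fixed. By Lemma~\ref{lem:sparse}, a witness exists with probability at most
\[
\sum_{f\le D+1}f^{3f}I^{f/2-2}J^{f/(2k+2)}(Cfp)^{f-1}
\le\frac1{dI}\sum_{f\le D+1}\big(Cf^4\,d\,I^{-1/(2k+2)}\big)^f=o(1).
\]
So, with probability $1-o(1)$, there is no witness, all $J$ slices are good, and $o\notin\Omega$.

Condition on such a mask. Take $\alpha\subseteq\Omega$ with $|\alpha|\le D$, and put $Z=\alpha\cup\{o\}$. Averaging over $a,b,c$ gives
\[
\E\Big[\T B_o\prod_{\omega\in\alpha}\T B_\omega\ \Big|\ \Omega\Big]
=\mathbf 1(Z\text{ is an even cover})\prod_t\E\Big[\prod_{(i,j)\in Z_t}\phi^t_{ij}\ \Big|\ \Omega_t\Big].
\]
Suppose $Z$ is an even cover. Since it is not a witness, some slice $Z_t$ with $t\ne t_0$ is nonempty and has at most $2k$ edges. All of these edges lie on short cycles of $\Omega_t$, so its factor vanishes by Lemma~\ref{lem:cancel}. The moment is therefore zero for every $\alpha$.

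These monomials span the polynomials of degree at most $D$ in the observed signs. Hence $\E[\Xh_o\T B_o\mid\Omega]=0$ and $\E[(\Xh_o-\T B_o)^2\mid\Omega]\ge1$. Averaging over $\Omega$ and $o$ proves Part 3.
\end{proof}

\subsection{Exact exponents without a floor}
When propensities may vanish, Theorem~\ref{thm:unknown} with $\T Q=\T P$ still controls the propensity-weighted error for $d\gg I^{1/(k+1)}$, where $J=I^k$. The next result, proved in Appendix~\ref{app:exact}, matches this exponent.

\begin{theorem}
\label{thm:exact}
Fix $k\in\{2,3,4,5\}$ and $\epsilon>0$. Suppose $J=I^k$ and $1\le d\le I^{1/(k+1)-\epsilon}$. There is a deterministic $\T P$ with $\sum_\omega\T P_\omega=dIJ$ for which the following holds. Let $\T B$ be the entrywise product of a uniformly random sign product and any independent $\pm1$ tensor. Then every estimator of degree $D\le I^{\epsilon/7}$ has
\[
\frac1{dIJ}\,\E\sum_\omega\T P_\omega(\Xh_\omega-\T B_\omega)^2\ge1-o(1).
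\]
\end{theorem}

For example, on $I\times I\times I^3$ tensors, MCAR completion needs only $|\Omega|\gg I^4$. For general propensities, the upper bound and the low-degree lower bound meet at $I^{17/4}$.

\section{Conclusion}
This paper shows that the propensities can have computational value even when they do not change the statistical threshold. If they are known, or lie within a constant factor of one another, completion of $I\times I\times I^k$ tensors with $k\ge3$ is possible in polynomial time at that threshold. If they are only bounded below, low-degree estimators need polynomially more entries, however they process the mask.

Several questions remain. With a floor, our upper and lower exponents for $d$ differ by a factor of two. The hard tensors use pairwise latent variables and one long mode, so the separation does not cover low multilinear rank or cubical order-3 tensors. It would also be valuable to derive the lower bound from a standard hardness assumption.

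\begin{thebibliography}{99}\small
\bibitem{AGK} J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. \emph{SODA}, 2021.
\bibitem{Aldous} D. Aldous. Exchangeability and related topics. \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, 1985.
\bibitem{Bala} K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. arXiv:2105.08678, 2021.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{Benson} C. Benson. Minimal regular graphs of girths eight and twelve. \emph{Canad. J. Math.}, 18, 1966.
\bibitem{CLKX} S. Chen, M. Lyu, I. King, and Z. Xu. Exact and stable recovery of pairwise interaction tensors. \emph{NeurIPS}, 2013.
\bibitem{CG} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.
\bibitem{DK} I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
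\bibitem{Gowers} W. T. Gowers. Quasirandomness, counting and regularity for 3-uniform hypergraphs. \emph{Combin. Probab. Comput.}, 15, 2006.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{HKKMS} E. Hazan, A. Kalai, V. Kanade, C. Mohri, and Y. J. Sun. Partial matrix completion. \emph{NeurIPS}, 2023.
\bibitem{HKM} J.-T. Hsieh, P. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. \emph{SODA}, 2023.
\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. \emph{NeurIPS}, 2024.
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.}, 102, 2009.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
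\bibitem{MC} W. Ma and G. H. Chen. Missing not at random in matrix completion: The effectiveness of estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS}, 2019.
\bibitem{MB} D. Mesner and P. Bhattacharya. Association schemes on triples and a ternary algebra. \emph{J. Combin. Theory Ser. A}, 55, 1990.
\bibitem{MPW} A. Moitra, W. Perry, and A. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem{MS} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem{NP} A. Newman and M. Pavelka. A conditional lower bound for the Tur\'an number of spheres. arXiv:2403.05364, 2024.
\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
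\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{VPHK} K. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem{WWMC} J. Wang, R. Wong, X. Mao, and K. C. G. Chan. Matrix completion with model-free weighting. \emph{ICML}, 2021.
\bibitem{YDWU} C. Yang, L. Ding, Z. Wu, and M. Udell. TenIPS: Inverse propensity sampling for tensor completion. arXiv:2101.00323, 2021.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm:known}}
\label{app:known}
The box norm of a tensor $\T R$ is defined by
\[
\norm{\T R}_\square^8=\avg_{i,i_0,j,j_0}\Big(\avg_t\T R_{ijt}\T R_{i_0jt}\T R_{ij_0t}\T R_{i_0j_0t}\Big)^2.
\]
We recall the standard inequality
\begin{equation}
\label{eq:box}
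|\ip{\T R,\T X}|\le\nu(\T X)\norm{\T R}_\square.
\end{equation}
It suffices to check sign products. For $A=a\odot\T R_{:,:,t}$, the spectral norm is at most the Schatten 4-norm, so $(\avg_{ij}A_{ij}b_{it}c_{jt})^4\le\avg A_{ij}A_{i_0j}A_{ij_0}A_{i_0j_0}$. Average over $t$ using Jensen's inequality, and remove $a$ by Cauchy--Schwarz.

We first analyze one call to \textsc{CycleFit}.

\begin{lemma}
\label{lem:fit}
Suppose $\T Z$ has independent entries with $|\T Z_\omega|\le1/q$ and $\E|\T Z_\omega|\le1$, and has mean $\T R$. Suppose that, given $\T Z$, the tensor $\T Z'$ has the same properties with mean $\T R'$. If
\[
\delta:=\Big(\frac1{Iq}+\frac IJ+\frac1{IJq^4}\Big)^{1/2}\le16,
\]
then $\norm{\T F}_\infty\le1$ and $\E\ip{\T R',\T F}\ge\norm{\T R}_\square^8-\E\norm{\T R'-\T R}_1-C\sqrt\delta$.
\end{lemma}

\begin{proof}
The entries of matrices in $\mathcal G$ lie in $[-1,1]$, which gives the first claim. For independent random $I\times I$ matrices $A_s$, Grothendieck's inequality, symmetrization and the bound for a maximum over $4^I$ pairs of sign vectors give
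\begin{equation}
\label{eq:dev}
\E\sup_{F\in\mathcal G}\Big|\sum_s(A_s-\E A_s)\bullet F\Big|\le C\Big(I\sum_s\E|A_s|^2\Big)^{1/2}.
\end{equation}

Fix $i\ne i_0$. The variables $y_{jt}=\T Z_{ijt}\T Z_{i_0jt}$ are independent, with $\E|y_{jt}|\le1$ and $\E y_{jt}^2\le q^{-2}$. Hence
\[
\E\Big(\sum_{j\ne j'}|y_{jt}y_{j't}|\Big)^2\le I^4+4I^3q^{-2}+2I^2q^{-4}\le C(I^4+I^2q^{-4}).
\]
Let $M^i_{jj'}=\avg_t\T R_{ijt}\T R_{i_0jt}\T R_{ij't}\T R_{i_0j't}$. This Gram matrix lies in $\mathcal G$ and equals $\E N^i$ off the diagonal. The projection property and \eqref{eq:dev} give
\[
\E\norm{\widehat M^i-M^i}_{\mathrm F}^2\le\E\,(N^i-M^i)\bullet(\widehat M^i-M^i)\le CI^2\delta+2I.
\]
Put $a^*_{ij}=M^i_{jj_0}$, including $i=i_0$. Since $\delta\ge I^{-1/2}$ for $q\le1$, the only range we use, we get $\E\avg_{ij}|\hat a_{ij}-a^*_{ij}|\le C\sqrt\delta$.

Now condition on $\T Z,i_0,j_0$. By \eqref{eq:dev} with one summand per entry, the objective defining $F^t$ differs from its mean by at most $CI^2/\sqrt{Iq}$ in expected supremum. The tensor $\T F^\circ_{ijt}=\T R_{i_0j_0t}\T R_{ij_0t}\T R_{i_0jt}$ has all its slices in $\mathcal G$. By the optimality of $F^t$,
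\[
\E\ip{\T R',\T F}\ge\E\ip{\T R',\hat a\odot\T F^\circ}-C\delta
\ge\E\ip{\T R,a^*\odot\T F^\circ}-\E\norm{\T R'-\T R}_1-C\sqrt\delta.
\]
Finally, $\E\ip{\T R,a^*\odot\T F^\circ}=\E\avg_{ij}(a^*_{ij})^2=\norm{\T R}_\square^8$.
\end{proof}

\paragraph{Dependence between batches:}
Put $q=\bar p/L$, $\T W=\T P/\bar p$ and $\T R_s=\T W\odot(\T B-\T X_s)/4$. For $l\le2h^2$, the position $\omega$ appears in an earlier batch with probability $\pi_\omega=(l-1)\T P_\omega/L\le1/(2h)$. Given the earlier batches, positions enter $\Omega^l$ independently with probabilities $q\T W^l_\omega$, where
\[
\T W^l_\omega=\frac{\T W_\omega\,\mathbf 1(\omega\text{ has not appeared})}{1-\pi_\omega}\le2,\qquad
\E|\T W^l_\omega-\T W_\omega|=2\pi_\omega\T W_\omega\le\frac1h.
\]
Thus $\T Z^{2s-1}$ and $\T Z^{2s}$ conditionally satisfy the assumptions of Lemma~\ref{lem:fit}. Their conditional means are within $1/h$ of $\T R_s$ in expected $\norm{\cdot}_1$. Also $\delta^2\le256h^{12}\zeta\le256h^{-4}$. On tensors bounded by one, $\norm{\cdot}_\square^8$ is $8$-Lipschitz in $\norm{\cdot}_1$. Therefore
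\begin{equation}
\label{eq:progress}
\E\ip{\T R_s,\T F_s}\ge\E\norm{\T R_s}_\square^8-C/h.
\end{equation}

\paragraph{The final error:}
Let $\Psi(\T X)=\avg_\omega\T W_\omega(\T X_\omega-\T B_\omega)^2$ and $\T V_s=\T F_s-\lambda\T X_s$. Clipping does not increase $\Psi$, and $\norm{\T V_s}_\infty\le2$, so
\[
\Psi(\T X_{s+1})\le\Psi(\T X_s)-\frac8h\ip{\T R_s,\T V_s}+\frac4{h^2}.
\]
Since $\Psi(0)\le1$, summing gives $\avg_s\ip{\T R_s,\T V_s}\le1/h$. By \eqref{eq:box} and Young's inequality,
\[
\frac\lambda4\Psi(\T X_s)=\lambda\ip{\T R_s,\T B-\T X_s}\le(\lambda\tau)^{8/7}+\norm{\T R_s}_\square^8-\lambda\ip{\T R_s,\T X_s}.
\]
Take expectations, apply \eqref{eq:progress}, and average over $s$. By convexity, $\E\Psi(\Xh)\le C\tau^2/(\lambda h)=C\tau^2h^{-1/8}$. The theorem follows because $\T W\ge p/\bar p$.\qed

\section{Proof for Theorem~\ref{thm:unknown}}
\label{app:unknown}
Write $m=dIJ$ and $\rho=8\ell d_\ell/d$. We may assume $\rho\le1$ for the first claim. For the analysis only, thin $\Omega$ to a mask $\Omega'$ with propensities $\T Q$.

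The error $\T E=\Xh-\T B$ lies in $2\tau\mathcal K_\ell$ and vanishes on $\Omega'$. So $\T E\odot\T E\in4\tau^2\mathcal K_\ell$, and symmetrization with independent signs $\varepsilon_\omega$ gives
\begin{equation}
\label{eq:width}
\E\sum_\omega\T Q_\omega\T E_\omega^2
=\E\sum_\omega(\T Q-\mathbf 1_{\Omega'})_\omega\T E_\omega^2\le8\tau^2\,\mathcal W,\qquad
\mathcal W:=\E\sup_{\T X\in\mathcal K_\ell}\sum_{\omega\in\Omega'}\varepsilon_\omega\T X_\omega.
\end{equation}
The same holds for $\mathcal C$. There are at most $2^{3IJ}$ sign products, so in that case $\mathcal W\le\sqrt{6IJm\log2}$, which proves the second claim. It remains to show that $\mathcal W\le26m\rho^{3/8}$ for $\mathcal K_\ell$.

\paragraph{From edges to walks:}
Condition on $\Omega'$. Let $x_t$ be the vector on $V$ formed by the variables $b_{it}$ and $c_{jt}$. Let $S_t$ be the symmetric adjacency matrix of $\Omega'_t$ with edge weights $\varepsilon_{ijt}a_{ij}$. The objective in $\mathcal W$ is $\frac12\pE\sum_tx_t^\top S_tx_t$.

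Let $\Lambda_t$ be diagonal with entries $\Lambda_{tu}=\deg_t(u)+d\in[d,2I]$. Put $M_t=\Lambda_t^{-1}S_t$ and $U=\sum_t\operatorname{tr}\Lambda_t$, so that $\E U=4m$.

Let $n$ be the even member of $\{\ell,\ell+1\}$, and let $\theta>0$. The polynomial $\theta+\theta^{1-n}s^n-s$ is nonnegative for all real $s$. It is thus a sum of squares of polynomials $f$ of degree at most $n/2$. As $\Lambda_tM_t$ is symmetric, $x_t^\top\Lambda_tf(M_t)^2x_t=\sum_u\Lambda_{tu}(f(M_t)x_t)_u^2$, and this has nonnegative $\pE$. Hence
\begin{equation}
\label{eq:power}
\pE\sum_tx_t^\top S_tx_t\le\theta U+\theta^{1-n}\sum_{u,v\in V}\pE\sum_tx_{tu}y_{tv}(\Lambda_tM_t^\ell)_{uv},
\qquad y_t=M_t^{n-\ell}x_t.
\end{equation}
The absolute values of the coefficients of $y_{tv}$ sum to at most one, so $\pE(x_{tu}y_{tv})^2\le1$.

Fix $u,v$. There are at most $I^{\ell-1}$ walks $\gamma=(u_0,\dots,u_\ell)$ from $u$ to $v$ in the complete bipartite graph. Write $(\Lambda_tM_t^\ell)_{uv}=\sum_\gamma\Phi_{t\gamma}a^\gamma$, where $a^\gamma$ is the product of $a$ along $\gamma$. The coefficient $\Phi_{t\gamma}$ is zero unless $\gamma$ lies in $\Omega_t'$. In that case it is the product of the signs $\varepsilon$ along $\gamma$, divided by $\prod_{0<s<\ell}\Lambda_{tu_s}$.

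Apply Grothendieck's inequality with the semi-inner product $\pE[fg]$. The $(u,v)$ summand in \eqref{eq:power} is at most $2\max_z\sum_t|\Phi_t^\top z|$, with $z$ ranging over sign vectors. Put
\[
\sigma_{tuv}^2=\sum_{\gamma,\gamma'}\E\,\Phi_{t\gamma}\Phi_{t\gamma'}.
\]
Every term is nonnegative, so $\sigma_{tuv}^2$ bounds both $\E(\Phi_t^\top z)^2$ and $\E\sum_\gamma\Phi_{t\gamma}^2$. The vectors $\Phi_t$ are independent. Symmetrization with new signs $\varepsilon'_t$, contraction and Cauchy--Schwarz give
\begin{equation}
\label{eq:rows}
\E\max_z\sum_t|\Phi_t^\top z|
\le\sum_t\sigma_{tuv}+2\,\E\sum_\gamma\Big|\sum_t\varepsilon'_t\Phi_{t\gamma}\Big|
\le3\max\{J,I^{\ell-1}\}^{1/2}\Big(\sum_t\sigma_{tuv}^2\Big)^{1/2}.
\end{equation}

\paragraph{Counting closed walks:}
We claim that
\begin{equation}
\label{eq:walks}
\sum_{v\ne u}\sigma_{tuv}^2\le d\,\Lambda_{tu}(8\ell/d)^\ell,\qquad
\sigma_{tuu}^2\le\Lambda_{tu}^2(8\ell/d)^\ell.
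\end{equation}
The quantity $\sigma_{tuv}^2$ is a sum over closed walks of length $2\ell$ in $\Omega'_t$, with $u_0=u$ and $u_\ell=v$, that use each edge an even number of times. Such a walk has weight $\Lambda_{tu}\Lambda_{tv}\prod_{s=0}^{2\ell-1}\Lambda_{tu_s}^{-1}$, and at least $\ell$ of its steps reuse an edge.

If $v\ne u$, one of these steps leaves $v$. Indeed, if $v$ is visited $e$ times, the walk uses at most $e$ distinct edges at $v$. One is first used on the first arrival, so at most $e-1$ departures use a new edge.

Mark $\ell$ reusing steps, including a departure from $v$ if $v\ne u$. For each marked step, record an earlier time at which its destination was visited. There are at most $4^\ell(2\ell)^\ell$ records. For a fixed record, sum over the destinations of the unmarked steps. Each contributes at most $\deg_t(u_s)/\Lambda_{tu_s}\le1$. Each marked step contributes at most $1/d$, except that for $v\ne u$ one of them cancels $\Lambda_{tv}$ instead. This proves \eqref{eq:walks}.

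\paragraph{The final error:}
Apply Cauchy--Schwarz separately to the at most $4I^2$ off-diagonal pairs and the $2I$ diagonal pairs. By \eqref{eq:walks},
\[
\sum_{u,v}\Big(\sum_t\sigma_{tuv}^2\Big)^{1/2}\le4I\sqrt{Ud}\,(8\ell/d)^{\ell/2}.
\]
Combine this with \eqref{eq:power} and \eqref{eq:rows}, and average over $\Omega'$. Since $I\max\{1,I^{\ell-1}/J\}=d_\ell^\ell$, we obtain
\[
\mathcal W\le2m\theta+24m\,\theta^{1-n}\rho^{\ell/2}.
\]
Take $\theta=\rho^{\ell/(2n)}$. As $\ell/n\ge3/4$, this gives $\mathcal W\le26m\rho^{3/8}$, and \eqref{eq:width} completes the proof.\qed

\section{Proof for Theorem~\ref{thm:exact}}
\label{app:exact}
We construct a large set of positions with no small even cover. The argument combines graphs of large girth with the deletion method used for Tur\'an numbers of spheres; see \cite{NP}.

Take $g=3,4,6,6$ for $k=2,3,4,5$, respectively. In each case
\begin{equation}
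\label{eq:g}
\frac1{k+1}\le\min\Big\{\frac1{g-1},\ \frac{g+1-k}{2g}\Big\}.
\end{equation}
For these $g$ and every prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2g$ with $1+q+\dots+q^{g-1}$ vertices on each side. These are the incidence graphs of projective planes and the graphs of \cite{Benson}. Padding with isolated vertices gives a graph $\Gamma$ on $V$ with girth $2g$, maximum degree $\Delta\ge cI^{1/(g-1)}$, and at least $c\Delta I$ edges.

Put $d'=I^{1/(k+1)-\epsilon/2}$ and $p'=d'/I$. For large $I$ we have $1\le d'\le\Delta$. Form a random set $G$ with independent slices: relabel both sides of $\Gamma$ uniformly, and keep each edge with probability $d'/\Delta$. Then $\E|G|\ge cd'IJ$.

\paragraph{One slice:}
Let $F$ be a nonempty union of cycles with $v\le I/2$ vertices and $n$ components. Its cycle space over $\mathbb F_2$ has dimension $\mu=|F|-v+n\ge1$. If $F$ embeds in $\Gamma$, it has a cycle of length at least $2g$. Embed this cycle first. Its last $g-2$ vertices are forced, since a path of length $g-1$ in $\Gamma$ is determined by its endpoints. So there are at most $I^n\Delta^{v-n-g+2}$ embeddings, and
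\begin{equation}
\label{eq:embed}
\PP(F\subseteq G_t)\le(2/I)^v\,I^n\Delta^{v-n-g+2}\,(d'/\Delta)^{v-n+1}\le C^{|F|}(p')^{|F|-\mu+1}.
\end{equation}

\paragraph{Minimal even covers:}
Let $Z$ be a minimal nonempty even cover with $f$ points, using $v_1,v_2,v_3$ indices in the three modes. Let $\mu\ge v_3$ now denote the total dimension of the cycle spaces of its slices.

The union of the graphs $Z_t$ has at most $f/2$ edges, and it is connected by minimality. Summing over $t$ maps the direct sum of the cycle spaces of the slices into the cycle space of this union. The kernel consists of the even covers contained in $Z$, so it has dimension one. Hence
\[
v_1+v_2+\mu\le f/2+2.
\]
If $Z\subseteq G$, then also $v_3\le f/(2g)$. By \eqref{eq:embed}, the expected number of copies in $G$ of one equality pattern is at most
\[
I^{v_1+v_2}J^{v_3}C^f(p')^{f-\mu+v_3}
\le I^2(Cp'\sqrt I)^f(J/I)^{v_3}(d')^{v_3-\mu}
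\le I^2\big(Cd'I^{-(g+1-k)/(2g)}\big)^f.
\]
There are at most $f^{3f}$ patterns. By \eqref{eq:g}, the expected number of points of $G$ in minimal even covers of size at most $D+1$ is at most
\[
I^2\sum_{f\le D+1}f\,(Cf^3I^{-\epsilon/2})^f=o(I^2).
\]
Deleting these points from a suitable realization leaves a set $H$ with $|H|\ge cd'IJ$ and no nonempty even cover of size at most $D+1$.

\paragraph{The final error:}
Set $\T P=(dIJ/|H|)\,\mathbf 1_H$. Each $o\in H$ is unobserved with probability $1-O(I^{-\epsilon/2})$. In that case $\alpha\cup\{o\}$ is not an even cover for any $\alpha\subseteq\Omega$ with $|\alpha|\le D$. Averaging over the sign product gives $\E[\Xh_o\T B_o\mid\Omega]=0$, so the conditional squared error at $o$ is at least one. Averaging over $o\in H$ proves the theorem.\qed

\end{document}
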